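\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\scc}{\mathrm{sc}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title[Trading Controller Memory for Sensor Bits]{Trading Controller Memory for Sensor Bits in\\ Nonlinear Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the networked control systems of Borri, Pola and Di Benedetto, one packet at a time travels around the loop with an unknown bounded delay, and the controller is a static map from quantized states to quantized inputs. Later work replaced this map by an automaton. We show that the automaton can be traded for quantizer precision, because the plant can store its state. Consider a smooth plant, not necessarily stable, whose sampled flow has a nonvanishing derivative with respect to the input. Consider also a controller with $M$ states that is told the past delays and keeps the plant in a compact set despite small errors. We obtain a static controller, without clock or time stamps, that reproduces it up to those errors for every delay sequence. This holds from all but an arbitrarily small fraction of a compact initial set, provided that this set and its images after the first iteration are pairwise disjoint. The packets have $O(\log M)$ bits. If the linearizations of the sampled plant are controllable, then $(1+o(1))\log_2M$ sensor bits suffice for every fixed delay range. The constant $1$ is optimal when actuator packets have logarithmic length. For incrementally stable plants and small initial sets, the same bounds hold with $M$ the number of states of an enforceable specification, at an arbitrarily small loss of accuracy.
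\end{abstract}

\maketitle

\section{Introduction}
Symbolic methods allow one to impose logical specifications on Networked Control Systems (NCS), in spite of quantization and of delays that vary in an unknown way. They were introduced in this setting by Borri, Pola and Di Benedetto \cite{BPD12}. Two kinds of controller appear in that paper. The controller in the network model is a static map $C:[X]_{\mu_x}\to[U]_{\mu_u}$, which sees one quantized sample. The controller produced by the synthesis is an automaton, which tracks the state of the specification and sees the length of each delay. The static map looks much weaker. It cannot count, it cannot tell how long the last packet took, and it does not know which input the actuator is holding. Accordingly, static controllers are listed as a limitation in \cite{ZMKA}, and they are replaced by Moore machines in \cite{BPD19}. Outside the networked setting, static controllers are available for safety, reachability and reach-and-stay specifications \cite{Girard,LiLiu}. The relations of \cite{RWR,CMGJ} add no memory when an abstract controller is refined, but they keep the memory that it already has.

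We ask whether the static map is really weaker and, if it is not, how many bits it must receive to do the work of an automaton with $M$ states. To our knowledge this question has not been considered. We answer it in Theorem \ref{th:main}, for a fixed delay range and under three assumptions stated in Section \ref{sec:ncs}: the initial set and its images after the first iteration are pairwise disjoint (H0), the input has a first-order effect on the sampled flow (H1), and the linearized sampled plant is controllable (H2).
\begin{itemize}
\item Under (H0) and (H1), every finite-state controller that robustly confines the plant to a compact set is emulated by a static one, with packets of $O(\log M)$ bits. The emulation holds up to a prescribed tolerance, for all delay sequences, and from all but a prescribed fraction of the initial set.
\item Under (H2) as well, $(1+o(1))\log_2M$ sensor bits suffice. The leading term does not depend on the plant or on the delay range. By Theorem \ref{th:lower}, it cannot be lowered with actuator packets of logarithmic length.
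\end{itemize}
Thus one bit of controller memory costs asymptotically one bit of sensor precision, and time stamps cost only lower-order terms. Since the emulation preserves every property that the given controller enforces robustly, it is not tied to a class of specifications. In Theorem \ref{th:spec} we apply it to the control problem of \cite{BPD12}.

Signalling through a plant is an old idea \cite{Wits,Bismut}. Sahai and Mitter \cite{SM} use small input variations to pass finitely many symbols through a linear plant to an observer with memory. The closest result that we know is due to Di Luna, Flocchini, Santoro and Viglietta \cite{DFSV}, whose memoryless robots store real numbers in their mutual distances, using exact measurements and freely chosen motions. Here the precision is finite and is the quantity to be minimized, the dynamics are nonlinear and may be underactuated, and an adversary decides how long each input acts.

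The proof has two parts. The first removes a small memory by labelling the quantization cells at random, in the spirit of Gel'fand--Pinsker coding \cite{GP}. The second stores a large memory in the digits of the plant state. Its main difficulty is to erase the old digits without knowing the coming delays. We keep one pending digit for each possible course of events and try to cancel all of them at once, so that one is always erased. This is a feedback version of the time sharing used for coding against uncertain interference \cite{KELW}. Random addresses then prevent congestion, as in randomized routing \cite{VB}.

Sections 2 and 3 fix the notation, the model and the problem. Section 4 contains the first part of the proof. Section 5 contains the second part, the main result and the lower bound. Section 6 treats specifications, Section 7 checks the assumptions on examples, and Section 8 concludes.

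\section{Notation}
We write $[a;b]=[a,b]\cap\Z$. The norm $\Vert\cdot\Vert$ is the infinity norm, $\cB_r(A)$ is the closed $r$--neighborhood of a point or set $A$, and $\vol$ is Lebesgue measure. As in \cite{BPD19}, we quantize by rounding down: $[x]_\mu=\mu\lfloor x/\mu\rfloor$ componentwise, and $[A]_\mu=\{[x]_\mu:x\in A\}$. The letter $c$ denotes a positive constant that may change from one occurrence to the next. Constants never depend on the number of controller states.

\section{Networked Control Systems}\label{sec:ncs}

\textit{Plant.} The plant is $\dot x=f(x,u)$, where $f:\R^n\times\R^m\to\R^n$ is of class $C^2$. The input set $U$ is compact and convex, with the origin in its interior, and the plant is forward complete for inputs in $U$. The sensor range $X\subset\R^n$ is compact with nonempty interior, and $X_0\subseteq X$ is the initial set. Given the sampling time $\tau$, let $F_d(x,u)$ be the state reached from $x$ at time $d\tau$ under the constant input $u$. By Gronwall's inequality, for every bounded set there is $\Lambda\geq1$ such that
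\begin{equation}\label{eq:lip}
\begin{aligned}
\Vert F_d(x,u)-F_d(x',u')\Vert&\leq\Lambda(\Vert x-x'\Vert+\Vert u-u'\Vert),\\
\Vert F_d(x,u)-F_d(x',u)\Vert&\geq\Lambda^{-1}\Vert x-x'\Vert,
\end{aligned}
\end{equation}
for $x,x'$ in this set, $u,u'\in U$ and $d\in[1;N_{\max}]$, where $N_{\max}$ is the delay bound below.

\textit{Network.} At the start of iteration $k$ the state is $x_k$ and the holder is refreshed to $u_k$. The sample of $x_k$ is sent to the controller, whose answer $u_{k+1}$ takes effect $N_k$ sampling intervals later. Hence
\[
x_{k+1}=F_{N_k}(x_k,u_k),\qquad N_k\in\cN=[N_{\min};N_{\max}],
\]
where $N_{\min}\geq1$ and the $N_k$ are arbitrary. The first input $u_0$ is given and lies in the interior of $U$. We set $D=|\cN|$. This is the loop of \cite{BPD19}, and that of \cite{BPD12} when network waiting times are shorter than $\tau$.

\textit{Dynamic controller.} A dynamic controller $\cC$ consists of a finite state set $Z$, a quantization $\nu>0$, a finite alphabet $V\subset U$ containing $u_0$, and maps
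\[
\varphi_0:\nu\Z^n\to Z,\qquad\varphi:Z\times\cN\times\nu\Z^n\to Z,\qquad\kappa:Z\to V.
\]

\begin{definition}\label{def:run}
Let $\eta\geq0$. A sequence $(x_k,u_k,N_k)_{k\geq0}$ with $x_0\in X_0$, $u_k\in U$ and $N_k\in\cN$ is an $\eta$--run of $\cC$ if there are observations $y_k\in[\cB_\eta(x_k)]_\nu$ such that, with $z_0=\varphi_0(y_0)$ and $z_{k+1}=\varphi(z_k,N_k,y_{k+1})$,
\[
\Vert x_{k+1}-F_{N_k}(x_k,u_k)\Vert\leq\eta,\qquad\Vert u_{k+1}-\kappa(z_k)\Vert\leq\eta.
\]
The controller is $\eta$--admissible if $\cB_\eta(V)\subseteq U$ and $\cB_\eta(x_k)\subseteq X$ along all its $\eta$--runs.
\end{definition}

So an $\eta$--run allows errors of size $\eta$ in the sensor, the actuator and the dynamics.

\textit{Static controller.} A static controller is a map $C:[X]_{\mu_x}\to[U]_{\mu_u}$ with values in $U$, where $1/\mu_x$ and $1/\mu_u$ are positive integers. We extend it by zero outside $[X]_{\mu_x}$. Its $\eta$--runs are defined as above, with $y_k\in[\cB_\eta(x_k)]_{\mu_x}$ and with $C(y_k)$ in place of $\kappa(z_k)$. It is never told the delays. Its packet lengths are
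\[
\ell_{\scc}=\lceil\log_2|[X]_{\mu_x}|\rceil,\qquad\ell_{\ca}=\lceil\log_2|[U]_{\mu_u}|\rceil .
\]

\begin{definition}
A static controller $C$ emulates $\cC$ with tolerance $\eta$ and loss $\beta$ if there is a measurable $X_0'\subseteq X_0$, with $\vol(X_0')\geq(1-\beta)\vol(X_0)$, such that every $\mu_x$--run of $C$ starting in $X_0'$ is an $\eta$--run of $\cC$.
\end{definition}

\begin{problem}
Given an $\eta$--admissible controller with $M$ states and $\beta\in\,]0,1[$, find a static controller that emulates it with tolerance $\eta$ and loss $\beta$, and whose packets are as short as possible.
\end{problem}

We use the following assumptions.
\begin{itemize}
\item[(H0)] $X_0$ is compact with positive volume, and the $D+1$ sets $X_0$ and $F_N(X_0,u_0)$, $N\in\cN$, are pairwise disjoint.
\item[(H1)] The matrix $\partial_uF_d(x,u)$ is nonzero for all $x\in\R^n$, $u\in U$ and $d\in[1;N_{\max}]$.
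\item[(H2)] There is $r\geq1$ such that, for all $x\in\R^n$ and $N_1,\dots,N_r\in\cN$, the map
\[
(u_1,\dots,u_r)\mapsto F_{N_r}(\cdots F_{N_1}(x,u_1)\cdots,u_r)
\]
has a derivative of rank $n$ at every point of $U^r$.
\end{itemize}

\begin{remark}
The restrictions on the initial set cannot simply be dropped. Let $\cC$ command $v^0$ once and $v^1$ ever after, with $\Vert v^0-v^1\Vert>2\eta$. A run of an emulating controller can then never return to $X_0'$. If $X_0\cap F_N(X_0,u_0)$ has positive volume, this bounds $\beta$ away from zero. If the runs later visit the interior of $X_0$, it excludes $\beta=0$. On the other hand, (H0) holds for all small balls around a point that is not fixed by any of the maps $F_d(\cdot,u_0)$, $d\in[1;N_{\max}]$.
\end{remark}

\begin{remark}
The delay range $\cN$ is the same for both controllers. In \cite{BPD12} the transmission times $\ell_{\scc}/B_{\max}$ and $\ell_{\ca}/B_{\max}$ are part of the delay, so the longer packets have to be matched by bandwidth. Our bounds say how much.
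\end{remark}

\section{Static emulation of controllers with small width}\label{sec:static}

The cost of the construction in this section depends on the number of controller states that are compatible with one observation.

\begin{definition}
The $\eta$--width of $\cC$ is the maximum, over $y\in\nu\Z^n$, of the number of states $z$ such that $(z_k,y_k)=(z,y)$ occurs in some $\eta$--run.
\end{definition}

We assume (H0) and (H1) throughout the section. All points considered lie in a fixed ball $\mathcal K$, chosen to contain the unit neighborhood of everything reachable from $\cB_1(X)$ in ten iterations. We take $\Lambda$ in \eqref{eq:lip} for this ball.

\begin{lemma}\label{lem:ball}
There are $\eta_0\in\,]0,1]$ and $c$ with the following property. Let $v+\theta[0;T-1]^m$ be a grid in $U$ with $T\theta\leq\eta_0$. Let $x\in\mathcal K$, $d\in[1;N_{\max}]$, and let $S\subset\R^n$ have diameter at most $s$. Then $F_d(x,u)\in S$ for at most $(1+cs/\theta)T^{m-1}$ points $u$ of the grid.
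\end{lemma}

\begin{proof}
By (H1) and compactness, some entry of $\partial_uF_d(x,v)$ has modulus at least $2/c$, with $c$ independent of $x,v,d$. By uniform continuity, for small $\eta_0$ this entry keeps its sign and has modulus at least $1/c$ on the convex hull of the grid. Along each of the $T^{m-1}$ grid lines in the corresponding direction, one component of $F_d(x,\cdot)$ is therefore monotone, with increments of modulus at least $\theta/c$.
\end{proof}

Given a point $p$ and inputs $u$, $o$ and $(o_i)_{i\in\cN}$, their \emph{tree} consists of the points
\[
p_i=F_i(p,u),\qquad p_{ij}=F_j(p_i,o),\qquad p_{ijl}=F_l(p_{ij},o_i),\qquad i,j,l\in\cN.
\]
A pair of distinct words of length $2$ or $3$ over $\cN$ is \emph{free} unless it has the form $\{ij,i'j\}$. The tree is \emph{$s$--separated} if $\Vert p_i-p_{i'}\Vert\geq s$ for $i\neq i'$ and $\Vert p_w-p_{w'}\Vert\geq2s$ for all free pairs. In that case, by \eqref{eq:lip}, all the points indexed by words of length $2$ or $3$ are at mutual distance at least $s/\Lambda$.

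\begin{lemma}\label{lem:sep}
There are an integer $T_0$ and $\rho\in\,]0,1]$ with the following property. Let $\eta\leq\eta_0$, $\theta=\eta/(2T_0)$ and $G=\theta[0;T_0-1]^m$. Given $p$, $u$, and inputs $v,v_i$ whose $\eta$--neighborhoods lie in $U$, there are $o\in v+G$ and $o_i\in v_i+G$ such that $\Vert p_w-p_{w'}\Vert\geq3\rho\eta$ for all free pairs.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ball}, a condition $\Vert F_d(x,o)-x'\Vert>\theta$ excludes at most a fraction $(1+2c)/T_0$ of a translate of $G$. We take $T_0$ so large that any $DN_{\max}(D^2+D^3)$ such conditions can be met together.

Choose $o$ so that $\Vert F_d(p_{i'},o)-p_i\Vert>\theta$ for all $i,i'\in\cN$ and $d\in[1;N_{\max}]$. If $j'>j$, then $p_{i'j'}=F_j(F_{j'-j}(p_{i'},o),o)$, so $\Vert p_{ij}-p_{i'j'}\Vert\geq\theta/\Lambda$.

Next choose the $o_i$ one at a time. We require all points $F_d(p_{ij},o_i)$, with $j\in\cN$ and $d\in[1;N_{\max}]$, to be at distance more than $\theta$ from all points $p_{i'j'}$ and from all points $p_{i'j'l'}$ already constructed. It remains to compare $p_{ijl}$ with $p_{ij'l'}$. If $l'>l$, then $p_{ij'l'}=F_l(F_{l'-l}(p_{ij'},o_i),o_i)$, and the distance is at least $\theta/\Lambda$. If $l'=l$, then $j\neq j'$, and it is at least $\theta/\Lambda^2$. So $\rho=1/(6T_0\Lambda^2)$ works.
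\end{proof}

By (H0), we may decrease $\rho$ so that also
\begin{equation}\label{eq:start}
\Vert F_i(x,u_0)-F_{i'}(x,u_0)\Vert\geq2\rho\eta_0\qquad(x\in X_0,\ i\neq i'\text{ in }\cN).
\end{equation}

\begin{theorem}\label{th:width}
Assume (H0) and (H1), and fix $\beta\in\,]0,1[$. There are constants $c$ and $\gamma$, depending only on the NCS and on $\beta$, with the following property. Let $\cC$ be $\eta$--admissible, with $0<\eta\leq\min\{\nu,\eta_0\}$, and let its $\eta$--width and $|V|$ be at most $K$. Then $\cC$ is emulated with tolerance $\eta$ and loss $\beta$ by a static controller with $\mu_x=\mu_u=\mu$. For some $T\leq cK^\gamma\log(2/\eta)$, we have $1/\mu\leq cT/\eta$, and the static controller takes at most $cKT^m$ values.
\end{theorem}

\begin{proof}
We attach a label to each \emph{cell}, that is, to each point of $\mu\Z^n\cap\mathcal K$. At even iterations the static controller adds a fine perturbation to its output, chosen so that the cells visited two and three iterations later carry the right labels. At odd iterations it only outputs its label. Because of this alternation, the input held at an even iteration comes from a small alphabet and can be read from the label.

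\emph{Step 1: labels.} Replace $Z$ by the set of pairs $(z,y)$ that occur in $\eta$--runs, together with a dummy pair $(\bot,y)$ with output $u_0$ for each $y$. Transitions that would leave this set are sent to the dummy pair with the same $y$. This does not change the $\eta$--runs. Call $y$ the \emph{location} of $(z,y)$. The states $\varphi_0(y)$ and $\varphi(z,N,y)$ always have location $y$, and at most $K+1$ states share a location.

Set $c_1=13\Lambda^3$, $c_2=c_1+\Lambda^2$ and $\rho_1=\rho/(4\Lambda^3c_2)$. For an integer $T$ to be fixed later, let $1/\mu=\lceil T/(\rho_1\eta)\rceil$, so that $T\mu\leq\rho_1\eta$.

A \emph{passive label} is an element of $V+G$. An \emph{active label} is a tuple $\lambda=(u,o,(z_i,o_i)_{i\in\cN})$ of states $z_i$ and inputs $u,o,o_i\in V+G$. The \emph{list} of a cell $y$ consists of all passive labels, and of the active labels in which each $z_i$ is located within $2\nu$ of $F_i(y,u)$. Each list has at most $\Gamma=cK^{2D+2}$ elements. An active label is \emph{valid} at $y$ if it is in the list of $y$ and its tree at $y$ is $\rho\eta$--separated.

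Consider a point $p$, an input $u\in V+G$ and a state $z$, such that the points $F_i(p,u)$ are at mutual distance at least $2\rho\eta$. Define
\[
\lambda(p,u,z)=(u,o,(z_i,o_i)_{i\in\cN}),\qquad z_i=\varphi(z,i,[F_i(p,u)]_\nu),
\]
where $o\in\kappa(z)+G$ and $o_i\in\kappa(z_i)+G$ are given by Lemma \ref{lem:sep}. Moving $p$ by $c_2T\mu$ moves each point of the tree by at most $\rho\eta/4$. Therefore
\begin{equation}\label{eq:valid}
\lambda(p,u,z)\text{ is valid at every cell within }c_2T\mu\text{ of }p.
\end{equation}

\emph{Step 2: requests.} Let $\lambda=(u,o,(z_i,o_i))$ be valid at $y\in[X]_\mu$, and let $(p_w)$ be its tree at $y$. Put
\[
\lambda_{ij}=\lambda\big(p_{ij},\,o_i,\,\varphi(z_i,j,[p_{ij}]_\nu)\big).
\]
This is well defined because the pairs $\{ijl,ijl'\}$ are free. Let $\lambda_{ijl}$ be the input with index $l$ in $\lambda_{ij}$, regarded as a passive label.

For $h\in H=\mu[0;T-1]^m$, let $(p_w(h))$ be the tree obtained by replacing $o$ with $o+h$. For a word $w$ of length $2$ or $3$, let $S_w(h)$ be the set of cells within $c_1\mu$ of $p_w(h)$. Given a labelling of the cells, call $h$ \emph{good} for $(y,\lambda)$ if, for each such $w$, all cells of $S_w(h)$ carry $\lambda_w$. This involves at most $c_3=(D^2+D^3)(2c_1+1)^n$ cells.

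The cells of $S_w(h)$ are within $c_2T\mu$ of $p_w$. By \eqref{eq:valid}, the requested label belongs to their lists. By separation, $S_w(h)$ and $S_{w'}(h')$ are disjoint whenever $w\neq w'$. If $S_w(h)$ meets $S_w(h')$ and $w$ begins with $ij$, then $\Vert p_{ij}(h)-p_{ij}(h')\Vert\leq2\Lambda c_1\mu$. For given $h$, Lemma \ref{lem:ball} shows that this happens for at most $cT^{m-1}$ values $h'$. A greedy choice therefore gives at least $T/c$ elements of $H$ that involve pairwise disjoint sets of cells.

\emph{Step 3: the labelling.} Partition $\R^n$ into cubes of side $T\mu$. In each cube that meets $X_0$ choose $x^\ast\in X_0$, and put $\lambda^\ast=\lambda(x^\ast,u_0,\varphi_0([x^\ast]_\nu))$, which \eqref{eq:start} allows. Let $X_0^\circ$ be the set of points of $X_0$ at distance more than $2\Lambda c_1\mu$ from the faces of the cubes. Then $\vol(X_0\setminus X_0^\circ)\leq c/T$.

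A point $x\in X_0^\circ$ \emph{claims} the label $\lambda^\ast$ of its cube for the cells within $c_1\mu$ of $x$. For each $i$, it also claims the passive label $o_i$ of $\lambda^\ast$ for the cells within $c_1\mu$ of $F_i(x,u_0)$. For large $T$ the claims are consistent. Indeed, by (H0), two claims on one cell are of the same one of these $D+1$ kinds, and then \eqref{eq:lip} puts the two claimants in the same cube.

Give each claimed cell its claimed label, and each other cell the passive label $u_0$. Then, independently for each cell and with probability $\beta_1$, redraw its label uniformly from its list. Let $X_0'$ be the set of points of $X_0^\circ$ none of whose claimed cells is redrawn. Take $\beta_1=\beta/(8(D+1)(2c_1+1)^n)$. By Markov's inequality, $\vol(X_0^\circ\setminus X_0')\leq\beta\vol(X_0)/2$ with probability at least $3/4$.

By Step 2, the probability that some valid pair $(y,\lambda)$ has no good $h$ is at most
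\[
|[X]_\mu|\;\Gamma\,\exp\big(-c^{-1}T(\beta_1/\Gamma)^{c_3}\big).
\]
Here we count all valid pairs, whether or not $y$ carries $\lambda$. Since $|[X]_\mu|\leq c(T/\eta)^n$, this bound is less than $1/2$ for $T=\lceil c'\,\Gamma^{c_3+1}\log(2/\eta)\rceil$ with a large constant $c'$. For large $c'$ we also have $\vol(X_0\setminus X_0^\circ)\leq\beta\vol(X_0)/2$. We can thus fix a labelling for which $\vol(X_0')\geq(1-\beta)\vol(X_0)$ and every valid pair has a good $h$.

Define $C(y)=[o]_\mu$ if $y$ carries the passive label $o$. If $y$ carries a valid active label $\lambda=(u,o,\dots)$, define $C(y)=[o+h]_\mu$ with $h$ good for $(y,\lambda)$. Otherwise let $C(y)=0$. The bounds in the statement hold with $\gamma=(2D+2)(c_3+1)$.

\emph{Step 4: emulation.} Consider a $\mu$--run of $C$ from $X_0'$, with observed cells $y_k$. We prove the following for all even $k$. The run up to $x_{k+1}$ is the beginning of an $\eta$--run of $\cC$, with states $\bar z_0,\dots,\bar z_{k+1}$. The cell $y_k$ carries a valid active label $\lambda=(u,o,(z_i,o_i))$ and, for $i=N_k$,
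\[
\Vert u_k-u\Vert\leq2\mu,\qquad o\in\kappa(\bar z_k)+G,\qquad z_i=\bar z_{k+1},\qquad o_i\in\kappa(\bar z_{k+1})+G.
\]
Finally, $y_{k+1}$ carries the passive label $o_i$. Note that admissibility then gives $y_k,y_{k+1}\in[X]_\mu$.

For $k=0$ we use the labels claimed by $x_0$, and we let $\cC$ observe $[x^\ast]_\nu$ and $[F_{N_0}(x^\ast,u_0)]_\nu$. These observations are allowed, since $\Lambda T\mu+\mu\leq\eta$. The input $u_1$ is within $\eta/2+T\mu+2\mu\leq\eta$ of $\kappa(\bar z_0)$.

Suppose that the statement holds for $k$. Let $(i,j,l)=(N_k,N_{k+1},N_{k+2})$, and let $h$ be the perturbation used at $y_k$. The points $x_k,u_k,u_{k+1},u_{k+2}$ are within $2\mu$ of $y_k,u,o+h,o_i$, respectively. By \eqref{eq:lip} and the choice of $c_1$, we get $y_{k+2}\in S_{ij}(h)$ and $y_{k+3}\in S_{ijl}(h)$. These cells therefore carry $\lambda_{ij}$ and $\lambda_{ijl}$, and $\lambda_{ij}$ is valid at $y_{k+2}$ by \eqref{eq:valid}. The states $x_{k+2}$ and $x_{k+3}$ are within $c_2T\mu\leq\eta$ of $p_{ij}$ and $p_{ijl}$, so $\cC$ may observe $[p_{ij}]_\nu$ and $[p_{ijl}]_\nu$. It then passes through exactly the states used to define $\lambda_{ij}$. The inputs $u_{k+2}$ and $u_{k+3}$ are within $\eta/2+T\mu+2\mu\leq\eta$ of $\kappa(\bar z_{k+1})$ and $\kappa(\bar z_{k+2})$. This proves the statement for $k+2$.
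\end{proof}

\section{Storing the controller state in the plant}\label{sec:store}

Theorem \ref{th:width} pays $n\gamma$ sensor bits for each bit of width. We now show that, under (H2), almost all the width can first be removed at a price of one bit per bit.

Fix $\nu$, $V$, $\eta>0$ with $\cB_\eta(V)\subseteq U$, and an integer $L\geq1$. Let $b\geq b_0$ be an integer, where $b_0$ is a large constant, and set
\[
J=L^2,\qquad s_j=b^{-(L+j)}\quad(j\in[0;J]),\qquad\nu'=s_J.
\]
Until the end of the proof of Theorem \ref{th:reduce}, $b_0$ and the constants in $O(\cdot)$ may depend on $L$, but not on $b$ or $M$. The state is observed with quantization $\nu'$, and all errors are at most $\nu'$.

We group $r+1$ iterations into a \emph{phase}, and $J$ phases into an \emph{epoch}. In a phase starting at iteration $k$, we apply the inputs
\[
v_k,\ v_{k+1}+h^1,\ \dots,\ v_{k+r}+h^r.
\]
Here the $v_t\in V$ are nominal inputs, and $h=(h^1,\dots,h^r)$ is a perturbation chosen at iteration $k$. The \emph{scenario} of the phase is
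\[
\omega=(N_k,\dots,N_{k+r},v_k,\dots,v_{k+r})\in\Omega=\cN^{r+1}\times V^{r+1}.
\]
It is unknown when $h$ is chosen, and known when the next phase starts. Let $W=|\Omega|$. Let $\Phi_\omega(x,h)$ be the state at the end of the phase when it starts from $x$ and there are no errors. At a given point $(p,0)$, write $A_\omega=\partial_x\Phi_\omega$ and $B_\omega=\partial_h\Phi_\omega$. By (H2), $B_\omega$ has the right inverse $B_\omega^+=B_\omega^T(B_\omega B_\omega^T)^{-1}$. These matrices are $C^1$ functions of $p$.

An \emph{address} is a sequence $a=(a_0,\dots,a_{J-1})$ with $a_j\in[0;b-1]^n$. The following procedure writes $a$ into the plant during one epoch. It maintains a reference point $p_j$ and, for each scenario $\omega$, a \emph{slot} holding a vector $w_j^\omega\in\R^n$. Initially $p_0=[y]_{s_0}$, where $y$ is the first observation of the epoch, and all slots are empty, that is, zero. Let $\omega_j$ be the scenario of phase $j$, and fix $\omega_{-1}\in\Omega$ arbitrarily. Phase $j\in[0;J-1]$, whose first observation is $y$, proceeds as follows.
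\begin{enumerate}
\item Set $\bar p_j=p_j+s_{j+1}a_j$, and read the \emph{digit}
\[
d_j=\Big[y-\bar p_j-\sum_\omega w_j^\omega\Big]_{s_{j+1}}.
\]
Put it into slot $\omega_{j-1}$. Denote the slot contents by $\bar w_j^\omega$.
\item With the matrices evaluated at $\bar p_j$, apply
\[
h_j=\Big[-\sum_\omega B_\omega^+A_\omega\bar w_j^\omega\Big]_{s_{j+1}}.
\]
\item When $\omega_j$ is known, set
\[
p_{j+1}=\Phi_{\omega_j}(\bar p_j,0),\qquad w_{j+1}^\omega=\big(A_{\omega_j}-B_{\omega_j}B_\omega^+A_\omega\big)\bar w_j^\omega.
\]
\item If $L$ divides $j+1$, \emph{flush}: add all slot contents to $p_{j+1}$ and empty the slots.
\end{enumerate}
Whatever the scenario is, step (3) empties slot $\omega_j$. We say that the digit in this slot \emph{dies}. In particular, the slot used in step (1) is always empty.

Let $\xi_j$ be the plant state after $j$ phases of the epoch, and let $\hat\xi_j=p_j+\sum_\omega w_j^\omega$. The \emph{record} $g_j$ consists of $j$, $p_0$, the scenarios $\omega_0,\dots,\omega_{j-1}$, and those digits among $d_0,\dots,d_{j-1}$ that have not died. Which digits have died is determined by the scenarios, so $g_{j+1}$ is a function of $g_j$, $d_j$ and $\omega_j$.

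\begin{lemma}\label{lem:write}
Assume (H2) and $\cB_{\nu'}(\xi_0)\subseteq X$. For arbitrary scenarios the following hold.
\begin{itemize}
\item[(i)] $\Vert\xi_j-\hat\xi_j\Vert=O(s_j)$ for $j\in[0;J]$. The digit $d_j$ has $O(b^n)$ possible values. Each of the $r$ blocks of $h_j$ has norm $O(s_0)$ and $O(b^{mL})$ possible values.
\item[(ii)] The record $g_j$ has $O(b^{n(W+1)L})$ possible values. Together with $a_0,\dots,a_{j-1}$, it determines $p_j$ and all $w_j^\omega$.
\item[(iii)] Given $g_j$ and a ball of radius $O(s_j)$, only $O(1)$ sequences $(a_0,\dots,a_{j-1})$ place $\hat\xi_j$ in this ball.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use induction on $j$. The estimate $\Vert\xi_0-\hat\xi_0\Vert=O(s_0)$ is clear. Since $\Vert y-\xi_j\Vert\leq2s_J$ and $\Vert s_{j+1}a_j\Vert\leq s_j$, step (1) gives
\[
\Vert d_j\Vert=O(s_j),\qquad\xi_j=\bar p_j+\sum_\omega\bar w_j^\omega+O(s_{j+1}).
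\]
Let $i=L\lfloor j/L\rfloor$. Each nonempty slot holds one of $d_i,\dots,d_j$, multiplied by fewer than $L$ bounded matrices. So the slot contents and $h_j$ are $O(s_i)$, and the perturbed inputs lie in $U$ when $b_0$ is large. The counts follow from $d_j\in s_{j+1}\Z^n$, $h_j\in s_{j+1}\Z^{mr}$ and $s_i/s_{j+1}\leq b^L$. Moreover $s_i^2\leq s_{j+1}$, because $j+1\leq i+L$. Taylor's formula at $(\bar p_j,0)$ now gives
\[
\xi_{j+1}=\Phi_{\omega_j}(\bar p_j,0)+A_{\omega_j}\sum_\omega\bar w_j^\omega+B_{\omega_j}h_j+O(s_{j+1})=\hat\xi_{j+1}+O(s_{j+1}).
\]
A flush does not change $\hat\xi_{j+1}$.

(ii) The point $p_0$ has $O(b^{nL})$ possible values. The epoch consists of $L$ groups of $L$ phases, and at most $W$ digits of each group are flushed or still in a slot. This gives the count. Each slot evolves separately, by matrices that depend only on the reference point and the scenario. The reference point depends on the slots only through the flushes. Hence replacing the dead digits by zero changes neither $p_0,\dots,p_j$ nor the $w_j^\omega$.

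(iii) Fix $g_j$ and set the dead digits to zero. Run the recursion for two sequences that first differ at index $t<j$, and let $\Delta$ denote differences between the two executions. After step (1) of phase $t$ the slots agree, and $\Delta\bar p_t=s_{t+1}\Delta a_t=O(s_t)$. Each later entry of the address moves the reference point by at most $s_{t+1}$. The matrices in step (3) are Lipschitz functions of the reference point, and they act on vectors of size $O(s_0)$. By induction, the reference points differ by $O(s_t)$ and the slots by $O(s_0s_t)=O(s_{t+1})$ in all later steps. Up to errors $O(s_{t+1})$, the two reference points thus evolve under the same maps $\Phi_\omega(\cdot,0)$. The second inequality in \eqref{eq:lip} yields
\[
s_{t+1}\Vert\Delta a_t\Vert=O\big(\Vert\Delta\hat\xi_j\Vert+s_{t+1}\big).
\]
If both values of $\hat\xi_j$ lie in the ball, then $\Vert\Delta a_t\Vert=O(1)$. So each $a_t$ has $O(1)$ possible values once the earlier entries are fixed.
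\end{proof}

While one address overwrites another, neither can be read in full. The next lemma shows that the current observation nevertheless carries almost a full address worth of information about the pair.

Call a pair of addresses $(a^-,a)$ \emph{compatible} with $y\in[X]_{\nu'}$ if $y$ can be observed during an epoch that writes $a$ and follows an epoch that wrote $a^-$. Here we allow any scenarios, any errors of size at most $\nu'$, and any trajectory with $\cB_{\nu'}(x_k)\subseteq X$ throughout.

\begin{lemma}\label{lem:count}
Let $c_4=mr+2n(W+1)$. Of the $b^{2nJ}$ pairs of addresses, $O(b^{nJ+c_4L})$ are compatible with a given $y$.
\end{lemma}

\begin{proof}
Fix the index $j$ of the phase in which $y$ is observed, the position in this phase, the scenario so far, the perturbation $h_j$, the record $g_j$, and the final record of the previous epoch. By Lemma \ref{lem:write} there are $O(b^{c_4L})$ choices.

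By \eqref{eq:lip}, these data and $y$ confine $\xi_j$ to a ball of radius $O(s_J)$. By Lemma \ref{lem:write}(i) and (iii), $(a_0,\dots,a_{j-1})$ has $O(1)$ possible values. Fix it, and fix $d_0,\dots,d_{j-1}$, for which there are $O(b^{nj})$ choices. Now $h_0,\dots,h_{j-1}$ are determined, so \eqref{eq:lip} confines $\xi_0$ to a ball of radius $O(s_J)$. As $\xi_0$ is the final state of the previous epoch, Lemma \ref{lem:write}(i) and (iii) leave $O(1)$ possible values for $a^-$. Finally, $a_j,\dots,a_{J-1}$ have $b^{n(J-j)}$ values. Multiplying these counts proves the lemma.
\end{proof}

\begin{theorem}\label{th:reduce}
Assume (H2), and fix $\nu$, $V$ and $\eta>0$. There is $c_0$ such that for every integer $L\geq1$ there is $c$ with the following property. For every $\eta$--admissible controller $\cC$ with $M$ states, quantization $\nu$ and alphabet $V$, there is a dynamic controller $\cC'$ with quantization $\nu'$ such that:
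\begin{itemize}
\item[(i)] $\cC'$ is $\nu'$--admissible, and its $\nu'$--runs are $\eta$--runs of $\cC$;
\item[(ii)] $1/\nu'\leq cM^{(1+1/L)/n}$, and $\nu'$ is smaller than any constant fixed in advance;
\item[(iii)] the $\nu'$--width of $\cC'$ and the size of its alphabet are at most $cM^{c_0/L}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $b=\max\{b_0,\lceil M^{1/(nJ)}\rceil\}$. This gives (ii), as well as $M\leq b^{nJ}$ and $b^L=O(M^{1/(nL)})$.

An \emph{anchor} is an element of $Z\times\{0,1\}$. Assign an address $a(q)$ to each anchor $q$, in a way specified below. The controller $\cC'$ runs $\cC$ on the coarsened observations $[y]_\nu$ and uses its outputs as the nominal inputs. The anchor of an epoch consists of the state of $\cC$ at its first iteration and the parity of the epoch. During an epoch with anchor $q$, the controller writes $a(q)$.

For large $b_0$ we have $2\nu'\leq\eta$, and each perturbation has norm at most $\eta-\nu'$. By induction on time, every $\nu'$--run of $\cC'$ is an $\eta$--run of $\cC$. In particular $\cB_\eta(x_k)\subseteq X$, so Lemma \ref{lem:write} applies in each epoch, and (i) holds. The alphabet of $\cC'$ has $O(b^{mL})$ elements.

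By Lemma \ref{lem:write}(ii), the following data suffice as the state of $\cC'$ during phase $j$:
\begin{itemize}
\item the anchor $q$;
\item the first nominal input of the epoch, and the delays and coarsened observations since it began, which together have $O(1)$ values;
\item the record $g_j$ and the digit $d_j$, which have $O(b^{n(W+1)L+n})$ values.
\end{itemize}
We keep only the states that occur in $\nu'$--runs and define the unused transitions arbitrarily. It remains to choose the addresses so that only $O(b^{c_4L})$ anchors occur together with any one observation $y$. The first epoch contributes $O(1)$ anchors, since $[X]_\nu$ is fixed.

Draw an edge from $q^-$ to $q$ if some sequence of delays and of observations in $[X]_\nu$ leads from $q^-$ to $q$ in one epoch. There are no loops, because of the parity, and the out-degrees are bounded by a constant $d$. Choose the addresses independently and uniformly. Call an edge \emph{$y$--compatible} if $(a(q^-),a(q))$ is compatible with $y$. By Lemma \ref{lem:count}, the expected number of such edges is at most
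\[
E=2Md\cdot O(b^{c_4L-nJ})=O(b^{c_4L}).
\]
For edges without common vertices these events are independent. The probability that there are $t$ pairwise vertex-disjoint $y$--compatible edges is therefore at most $E^t/t!$, which is at most $2^{-t}$ when $t\geq6E$. Take $t=\lceil6E+\log_2|[X]_{\nu'}|\rceil+1=O(b^{c_4L})$. By a union bound, for some choice of addresses no $y$ has $t$ such edges.

For this choice and each $y$, the endpoints of a maximal matching form a set of fewer than $2t$ anchors that meets every $y$--compatible edge. These edges thus have at most $2t(1+d)$ distinct heads. After the first epoch, any anchor that occurs together with $y$ is such a head. The width is therefore $O(b^{(c_4+n(W+2))L})$, and (iii) follows with $c_0=c_4/n+W+2$.
\end{proof}

Combining the two constructions gives our main result.

\begin{theorem}\label{th:main}
Assume (H0) and (H1). Fix $\nu$, $V$, $\eta>0$ and $\beta\in\,]0,1[$. Let $\cC$ be an $\eta$--admissible controller with $M$ states, quantization $\nu$ and alphabet $V$.
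\begin{itemize}
\item[(i)] There is a static controller $C$ that emulates $\cC$ with tolerance $\eta$ and loss $\beta$, and has $\ell_{\scc},\ell_{\ca}\leq c\log_2(2M)$.
\item[(ii)] If (H2) also holds, then for every $\zeta>0$ one can choose $C$ so that
\[
\ell_{\scc}\leq(1+\zeta)\log_2M+c_\zeta,\qquad\ell_{\ca}\leq c_\zeta\log_2(2M),
\]
and so that $C$ takes at most $c_\zeta M^\zeta$ values.
\end{itemize}
The constants $c$ and $c_\zeta$ do not depend on $\cC$ or $M$.
\end{theorem}

\begin{proof}
For (i), apply Theorem \ref{th:width} with tolerance $\min\{\eta,\nu,\eta_0\}$ and $K=\max\{M,|V|\}$. For (ii), apply it to the controller $\cC'$ of Theorem \ref{th:reduce}, with tolerance $\nu'\leq\eta_0$ and $K=cM^{c_0/L}$. Then $T\leq cM^{\gamma c_0/L}\log(2M)$ and
\[
|[X]_\mu|\leq c\,(T/\nu')^n\leq c\,M^{1+(1+n\gamma c_0)/L}\log^n(2M).
\]
Moreover $|[U]_\mu|\leq c\mu^{-m}$, and $C$ takes at most $cKT^m$ values. Since $\gamma$ and $c_0$ do not depend on $L$, it suffices to take $L$ large.
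\end{proof}

\begin{remark}
If the actuator stores the list of values of $C$, then by (ii) the two packets of an iteration together need only $(1+o(1))\log_2M$ bits.
\end{remark}

The matching lower bound is a counting argument. It holds for every plant, and even for runs without errors.

\begin{theorem}\label{th:lower}
Let $\vol(X_0)>0$, and let $\mathcal S_\sigma$, $\sigma\in\{0,1\}^M$, be pairwise disjoint sets of sequences $(x_k,u_k,N_k)_{k\geq0}$. There is $\sigma$ with the following property. If all $0$--runs of a static controller from some subset of $X_0$ of volume at least $\vol(X_0)/2$ lie in $\mathcal S_\sigma$, then
\begin{equation}\label{eq:lower}
\ell_{\scc}+\log_2\ell_{\ca}\geq\log_2M-c,
\end{equation}
where $c$ depends only on $X$ and $U$.
\end{theorem}

\begin{proof}
Count the static controllers with $|[X]_{\mu_x}|\log_2|[U]_{\mu_u}|\leq S$. Since $X$ and $U$ have interior points, there are $O(S)$ choices of $\mu_x$ and $O(2^S)$ choices of $\mu_u$. For each choice there are at most $2^S$ maps. The total is $O(8^S)$. One controller serves at most two values of $\sigma$, because the corresponding subsets of $X_0$ are disjoint. For $S=M/3-c$, some $\sigma$ is therefore served by none of them. Taking logarithms gives \eqref{eq:lower} for large $M$, and small $M$ are absorbed in $c$.
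\end{proof}

For example, take $v^0,v^1$ with $\Vert v^0-v^1\Vert>2\eta$, and let $\cC_\sigma$ command $v^{\sigma_1},\dots,v^{\sigma_M}$ periodically. These controllers have $M$ states and pairwise disjoint sets of $\eta$--runs. They are $\eta$--admissible, for instance, for $\dot x=-x+u$ with $U=[-1,1]$, $X=[-3,3]$, $X_0\subset[-1,1]$, $v^0,v^1=\pm1/2$ and small $\eta$. For $\beta\leq1/2$ and $\ell_{\ca}=O(\log M)$, emulating one of them requires
\[
\ell_{\scc}\geq\log_2M-\log_2\log_2M-O(1).
\]
So the constant $1$ in Theorem \ref{th:main}(ii) is optimal.

\section{Symbolic control design}\label{sec:design}

As in \cite{BPD12}, a specification is a transition system $\mathcal Q=(X_q,X_q^0,\to)$ with a finite state set $X_q\subset\R^n$. A run \emph{$\varepsilon$--satisfies} $\mathcal Q$ if the sequence of its samples $F_i(x_k,u_k)$, with $i\in[0;N_k-1]$ and $k=0,1,\dots$, stays within $\varepsilon$ of an infinite path of $\mathcal Q$ from $X_q^0$. The next definition is the simulation game behind the control problem of \cite{BPD12}, played by a controller that knows the exact state, the held input and the state of the specification.

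\begin{definition}
$\mathcal Q$ is $\varepsilon$--enforceable from $\bar x$ if there is a relation $\mathcal R\subseteq\R^n\times U\times X_q$, containing $(\bar x,u_0,q_0)$ for some $q_0\in X_q^0$, with the following property. For each $(x,u,q)\in\mathcal R$ we have $\Vert x-q\Vert\leq\varepsilon$, and there is $u'\in U$ such that, for every $N\in\cN$, some path $q\to q_1\to\dots\to q_N$ satisfies
\[
\Vert F_i(x,u)-q_i\Vert\leq\varepsilon\quad(i\in[1;N]),\qquad(F_N(x,u),u',q_N)\in\mathcal R.
\]
\end{definition}

In this section the plant has a $\delta$--GAS Lyapunov function \cite{Angeli}. This is a smooth function $\mathcal V$ on $\R^n\times\R^n$ such that, for some $\mathcal K_\infty$ functions $\underline\alpha,\overline\alpha$, some $\lambda_0>0$ and all $u\in U$,
\[
\underline\alpha(\Vert x-x'\Vert)\leq\mathcal V(x,x')\leq\overline\alpha(\Vert x-x'\Vert),\qquad\partial_x\mathcal V\,f(x,u)+\partial_{x'}\mathcal V\,f(x',u)\leq-\lambda_0\mathcal V.
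\]
Such a plant has no nonconstant periodic orbit under $u_0$. Hence (H0) holds for small balls around any point with $f(x,u_0)\neq0$.

\begin{theorem}\label{th:spec}
Suppose that the plant has a $\delta$--GAS Lyapunov function and satisfies (H1), and let $0<\varepsilon<\varepsilon'$. There is $\varrho>0$ such that the following holds whenever $X_0\subseteq\cB_\varrho(\bar x)$ satisfies (H0) and $\beta\in\,]0,1[$. Let $\mathcal Q$ be $\varepsilon$--enforceable from $\bar x$, with $\cB_{\varepsilon'}(X_q)\subseteq X$. Then there is a static controller all of whose $\mu_x$--runs, from a subset of $X_0$ of volume at least $(1-\beta)\vol(X_0)$, $\varepsilon'$--satisfy $\mathcal Q$. Its packet lengths obey the bounds of Theorem \ref{th:main}(i) with $M=|X_q|$. Under (H2) they obey those of Theorem \ref{th:main}(ii). The constants do not depend on $\mathcal Q$.
\end{theorem}

\begin{proof}
Let $\theta>0$ be small. Fix a finite set $V$ in the interior of $U$ that contains $u_0$ and is $\theta$--dense in $U$, and fix $\eta\in\,]0,\theta]$ with $\cB_\eta(V)\subseteq U$. Group the triples of $\mathcal R$ according to $([x]_\theta,[u]_\theta,q)$. Choose one representative in each group, taking $(\bar x,u_0,q_0)$ in its own group. Since $x\in X$ for all triples, there are at most $c|X_q|$ representatives.

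They are the states of a controller $\cC$ that ignores its observations and starts at $(\bar x,u_0,q_0)$. For a state $z=(x,u,q)$, fix $u'$ and the paths given by the definition. Let $\kappa(z)\in V$ be within $\theta$ of $u'$, and let $\varphi(z,N,\cdot)$ be the representative of $(F_N(x,u),u',q_N)$.

Along an $\eta$--run write $z_k=(\tilde x_k,\tilde u_k,\tilde q_k)$. Then $\Vert u_k-\tilde u_k\Vert\leq3\theta$. As long as $\Vert x_k-\tilde x_k\Vert\leq1$, the Lyapunov inequality, \eqref{eq:lip} and the local Lipschitz continuity of $\mathcal V$ give
\[
\mathcal V(x_{k+1},\tilde x_{k+1})\leq e^{-\lambda_0\tau}\,\mathcal V(x_k,\tilde x_k)+c\,\theta.
\]
Given $\chi\in\,]0,1]$, take $\overline\alpha(\varrho)\leq\underline\alpha(\chi)$ and $c\,\theta\leq(1-e^{-\lambda_0\tau})\underline\alpha(\chi)$. Then $\Vert x_k-\tilde x_k\Vert\leq\chi$ for all $k$. By \eqref{eq:lip}, the samples stay within $\varepsilon+\Lambda(\chi+3\theta)$ of the concatenation of the chosen paths. For small $\chi$ and $\theta$ this is at most $\varepsilon'-\eta$. So $\cC$ is $\eta$--admissible and its $\eta$--runs $\varepsilon'$--satisfy $\mathcal Q$. Theorem \ref{th:main} completes the proof.
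\end{proof}

\begin{remark}
The leading term is optimal for specifications too. Suppose that the set $R$ reachable from $\bar x$ satisfies $\cB_{2\varepsilon'}(R)\subseteq X$, and that two inputs $v^0,v^1$ have equilibria $e^0,e^1$ with $\Vert e^0-e^1\Vert>2\varepsilon'$. Choose $T_1$ so that holding $v^s$ for $T_1-2N_{\max}-1$ samples brings every point of $R$ within $\varepsilon/2$ of $e^s$.

For $\sigma\in\{0,1\}^M$, let $\mathcal Q_\sigma$ have $M$ blocks of $T_1$ layers, arranged in a cycle. The first layer is initial, and each state leads to all states of the next layer. The last layer of block $i$ is the single point $e^{\sigma_i}$, and every other layer is a fixed finite $\varepsilon/2$--net of $R$. We shift the layers slightly to make them disjoint. Then $|X_q|=\Theta(M)$. Commanding $v^{\sigma_i}$ in the iterations that start during block $i$ shows that $\mathcal Q_\sigma$ is $\varepsilon$--enforceable. No run $\varepsilon'$--satisfies two of these specifications. By Theorem \ref{th:lower}, for $\beta\leq1/2$ one of them requires $\ell_{\scc}+\log_2\ell_{\ca}\geq\log_2|X_q|-O(1)$.
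\end{remark}

\section{Illustrative examples}

Consider first a controllable linear plant $\dot x=Ax+Bu$ whose matrix $A$ has real eigenvalues, of any sign. The matrix $\int_0^{d\tau}e^{At}dt$ is invertible, so (H1) holds. Suppose that a row vector $\pi$ annihilates the range of the derivative in (H2), with $r=n$. Then each component of $\pi e^{At}B$ has zero integral over $n$ consecutive intervals, and hence has $n$ distinct zeros. A nonzero real exponential polynomial of order at most $n$ has at most $n-1$ zeros. So $\pi e^{At}B\equiv0$, and controllability gives $\pi=0$. Thus (H2) holds for every sampling time and every delay range.

Consider next the pendulum of \cite{BPD12},
\[
\dot x_1=x_2,\qquad\dot x_2=-5\sin x_1-4x_2+u,
\]
with $\tau=0.2$ and $\cN=[1;3]$. Along any trajectory, the second component $\psi$ of a solution of the adjoint equation satisfies $\ddot\psi-4\dot\psi+5\cos(x_1)\psi=0$, and $\psi\equiv0$ only for the zero solution. The function $\phi=e^{-2t}\psi$ satisfies
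\[
\ddot\phi+(5\cos x_1-4)\phi=0 .
\]
The coefficient is at most $1$. By Sturm's comparison theorem, the zeros of a nonzero $\psi$ are more than $3$ time units apart.

If (H1) failed, every $\psi$ would have zero integral over an interval of length at most $0.6$. But the solution with $\psi(0)=0$ and $\dot\psi(0)=1$ is positive inside this interval. If (H2) failed for $r=2$, some nonzero $\psi$ would have zero integral over two consecutive intervals, and hence two zeros at most $1.2$ apart. So both assumptions hold on all of $\R^2$, including near the unstable upright position, and Theorem \ref{th:main}(ii) applies to every initial set satisfying (H0).

\section{Conclusions}
Under (H0) and (H1), the static controllers of \cite{BPD12} can do whatever a finite-state controller with time stamps does robustly on a compact set, apart from a small fraction of the initial states. Under (H2), and for a fixed delay range, the price is asymptotically one sensor bit for each bit of memory, and this is optimal for actuator packets of logarithmic length. The static controller tolerates errors of the size of its own quantization, which shrinks roughly like $M^{-1/n}$. The construction is probabilistic and its constants are large, so it establishes a limit rather than a practical design procedure. We have not determined the second-order term in the packet length, and we have not treated networks with several packets in flight, such as those of \cite{ZMKA}.

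\begin{thebibliography}{99}
\bibitem{Angeli} D. Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47, 2002.
\bibitem{Bismut} J.-M. Bismut. An example of interaction between information and control: the transparency of a game. \emph{IEEE Trans. Automat. Control}, 18, 1973.
\bibitem{BPD12} A. Borri, G. Pola, and M. D. Di Benedetto. A symbolic approach to the design of nonlinear networked control systems. In \emph{Proc. HSCC}, 2012. arXiv:1203.1069.
\bibitem{BPD19} A. Borri, G. Pola, and M. D. Di Benedetto. Design of symbolic controllers for networked control systems. \emph{IEEE Trans. Automat. Control}, 64, 2019. arXiv:1404.0237.
\bibitem{CMGJ} J. Calbert, S. Mattenet, A. Girard, and R. M. Jungers. Memoryless concretization relation. In \emph{Proc. HSCC}, 2024.
\bibitem{DFSV} G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta. TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications. arXiv:1709.08800.
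\bibitem{GP} S. I. Gel'fand and M. S. Pinsker. Coding for channel with random parameters. \emph{Problems Control Inform. Theory}, 9, 1980.
\bibitem{Girard} A. Girard. Low-complexity quantized switching controllers using approximate bisimulation. \emph{Nonlinear Anal. Hybrid Syst.}, 10, 2013. arXiv:1209.4576.
\bibitem{KELW} A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell. Carbon copying onto dirty paper. \emph{IEEE Trans. Inform. Theory}, 53, 2007.
\bibitem{LiLiu} Y. Li and J. Liu. Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications. \emph{IEEE Trans. Automat. Control}, 66, 2021.
\bibitem{RWR} G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{SM} A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
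\bibitem{VB} L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In \emph{Proc. STOC}, 1981.
\bibitem{Wits} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6, 1968.
\bibitem{ZMKA} M. Zamani, M. Mazo Jr., M. Khaled, and A. Abate. Symbolic abstractions of networked control systems. \emph{IEEE Trans. Control Netw. Syst.}, 5, 2018. arXiv:1401.6396.
\end{thebibliography}

\end{document}
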